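# The Least-Squares estimator in astrometry: second-order performance and a sharp breakdown threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the bias and the mean-square-error (MSE) of the least-squares (LS) estimator of the position of a point source on a linear array with Poisson counts. Lobos et al. (2015) placed this MSE in an interval around a nominal value. Their result rests on a linearization and on a boundedness condition that Poisson counts do not satisfy. We remove both. For the global minimizer, the MSE is the sum of the nominal value, a closed-form correction and a term due to outliers. When outliers are negligible, the relative error of this formula is $O(S^{-4})$, where $S$ is the signal-to-noise ratio, whereas the earlier interval has relative width of order $1/S$. We then find the exact exponential order of the outlier term, uniformly in the flux, the background and the pixel size. This gives a sharp critical length $L$ for the searched field: below it the nominal value is asymptotically exact, and above it the MSE is exponentially larger. The threshold is $S^2\sim2\ln L$ for source-dominated images and $S^2\sim12\ln L$ for finely sampled, background-dominated images.

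## 1. Motivation

The position of a star on a digital image is commonly measured by fitting a point spread function (PSF) to the pixel counts by least squares (King 1983; Stetson 1987). The counts are Poisson, so the fit does not maximize the likelihood, and its precision has to be analyzed separately. The usual reference is the Cramér-Rao (CR) bound, which is well understood for array detectors (Winick 1986; Mendez et al. 2013).

Lobos et al. (2015, L15 hereafter) made this comparison. Their Theorem 1 bounds the bias of the LS estimator and confines its MSE to an interval around a nominal value $\sigma_{LS}^2$. Its hypothesis is that a certain linear combination of the counts is bounded, which fails for Poisson data, as they point out. Its proof also treats a first-order Taylor expansion as exact. Their simulations followed $\sigma_{LS}^2$ much more closely than the interval predicts. They therefore suggested (L15, Sec. 4.2) that a better theorem might establish the nominal value in every signal-to-noise regime.

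Espinosa et al. (2018) obtained intervals for weighted LS and maximum likelihood by expanding the estimator as a function of the data; see also the review by Espinosa et al. (2025). That argument assumes a unique minimizer that varies smoothly with the counts, so it does not follow a jump to a distant noise peak. Ohsawa (2026) derives first-order variances for the local solution, and Mehmetcik et al. (2023) give an approximate MSE for general implicit estimators.

Two older lines of work supply ideas that we use. The first is the stochastic expansion of nonlinear regression estimators (Box 1971; Clarke 1980; Rilstone et al. 1996; Ivanov 1997). The algebra behind our correction terms is theirs. The second concerns the threshold effect caused by outliers, which is classical in Gaussian noise (Ibragimov & Khas'minskii 1974; Merhav 2010, 2012). For Poisson observations, related work treats delay estimation and correlation receivers (Bar-David 1969; Merhav 2020), and the error exponents of optimally designed signals (Wyner 1988; Burnashev & Kutoyants 2001). We are not aware of an exact outlier exponent for the LS fit of a given, pixelated profile to Poisson counts.

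This paper answers the question left by L15. Theorem 1 replaces their interval by a second-order formula for the global minimizer, with a remainder that is uniform over the observing conditions. Theorem 2 gives matching upper and lower exponents for the outlier term, and hence the threshold at which the nominal value stops being valid.

Section 2 describes the model. Section 3 states and interprets the results, Section 4 evaluates them in the settings of L15, and Section 5 concludes. The proofs are in the appendices.

## 2. Introduction and preliminaries

### 2.1. The observation model and the estimator

Lengths are measured in units of the PSF width. Pixels have size $h$ and centers $x_i=x_0+ih$, $i\in\mathbb Z$, and pixels $1,\dots,n$ are observed. A source of known flux $F>0$ at $x_c$ produces independent counts $I_i\sim\mathrm{Poisson}(\lambda_i(x_c))$, where

$$
\lambda_i(\alpha)=Fg_i(\alpha)+B_i,\qquad g_i(\alpha)=\int_{x_i-h/2}^{x_i+h/2}\phi(x-\alpha)\,dx .
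$$

The PSF $\phi$ is a probability density, and the backgrounds $B_i\ge0$ are known. We write $\lambda_i=\lambda_i(x_c)$ and

$$
B=\max_iB_i,\qquad b=\frac Bh,\qquad \beta=\frac bF,\qquad S^2=\sum_{i\in\mathbb Z}\frac{(Fg_i(x_c))^2}{Fg_i(x_c)+B},
$$

with $0/0=0$. For a uniform background, $S$ is the signal-to-noise ratio of optimally weighted photometry.

Given deterministic weights $w_i\in[0,1]$, the estimator $\tau$ is a global minimizer of

$$
J(\alpha)=\sum_{i=1}^nw_i\,(I_i-\lambda_i(\alpha))^2
$$

over a compact interval $\Theta$ of length $L$. Ties are broken by any fixed rule. Ordinary LS corresponds to $w_i=1$. The estimation error is $\hat t=\tau-x_c$.

A search interval is necessary. For a Gaussian PSF and the frame $I_1=\dots=I_n=0$, which has positive probability, $J$ has no minimizer on $\mathbb R$.

### 2.2. The Cramér-Rao bound and the nominal value

With derivatives taken at $x_c$, the CR bound and the nominal value of ordinary LS are

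$$
\sigma_{CR}^2=\Big(\sum_{i=1}^n\frac{\lambda_i'^2}{\lambda_i}\Big)^{-1},\qquad
\sigma_{LS}^2=\frac{\sum_{i=1}^n\lambda_i\lambda_i'^2}{\big(\sum_{i=1}^n\lambda_i'^2\big)^2}.
$$

Let $W=J''(x_c)/\mathbb EJ''(x_c)-1$. Under the hypothesis that $|W|<\delta<1$ almost surely, Theorem 1 of L15 gives a bias of order at most $\delta\sigma_{LS}$ for small $\delta$, and

$$
\frac{\sigma_{LS}^2}{(1+\delta)^2}<\mathbb E\hat t^{\,2}<\frac{\sigma_{LS}^2}{(1-\delta)^2}.\tag{1}
$$

For their Gaussian PSF, the fluctuations of $W$ are of order $1/S$. So $\delta$ must be at least of that order for the hypothesis to hold even with high probability.

### 2.3. Assumptions

We use two deterministic conditions, with a constant $K\ge1$.

**(A1)** $h\le K$, $\phi\in C^6$, and $|\phi^{(j)}(x)|\le K(1+|x|)^{-2}$ for $0\le j\le6$.

**(A2)** $[x_c-1,x_c+1]\subset\Theta$, and for all $\alpha\in\Theta$,
$$\sum_{i=1}^nw_i\,(g_i(\alpha)-g_i(x_c))^2\ge\frac hK\min\{1,(\alpha-x_c)^2\}.$$

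Both hold for Gaussian and Moffat profiles, uniformly in $h\le h_0$ for any fixed $h_0$, if the weights are bounded below and the array extends $4h_0$ on each side of $x_c$. To check the inequality in (A2), let $\alpha>x_c$. At least $h_0/h$ pixels have centers in $[x_c-3h_0,x_c-h_0]$. Since $\phi'>0$ on $(-\infty,0)$, each has $g_i(x_c)-g_i(\alpha)$ at least a constant times $h\min\{1,\alpha-x_c\}$. The case $\alpha<x_c$ is symmetric.

Throughout, $c$ and $C$ are positive constants that depend only on $K$.

## 3. Performance analysis of the Least-Squares estimator

### 3.1. Bias and MSE to second order

With sums over $i=1,\dots,n$, put $a_{jl}=\sum w_i\lambda_i^{(j)}\lambda_i^{(l)}$, $a=a_{11}$, and

$$
\gamma_2=\frac{3a_{12}}{2a},\qquad \gamma_3=\frac{4a_{13}+3a_{22}}{6a},
$$
$$
v_{jl}=\frac1{a^2}\sum w_i^2\lambda_i\lambda_i^{(j)}\lambda_i^{(l)},\qquad
v_{jlm}=\frac1{a^3}\sum w_i^3\lambda_i\lambda_i^{(j)}\lambda_i^{(l)}\lambda_i^{(m)} .
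$$

The nominal value for general weights is $\sigma_{LS}^2=v_{11}$. Define

$$
\mu=v_{12}-\gamma_2v_{11},\tag{2}
$$
$$
\Gamma=2v_{112}-2\gamma_2v_{111}+3v_{11}(v_{22}+v_{13})+6v_{12}^2-24\gamma_2v_{11}v_{12}+(15\gamma_2^2-6\gamma_3)v_{11}^2,\tag{3}
$$

and the *outlier term* $\mathcal E=\mathbb E\big[\hat t^{\,2}\,\mathbf 1\{|\hat t|>S\}\big]$.

**Theorem 1.** *Assume (A1), (A2) and $S\ge1$. Then*

$$
\big|\mathbb E\hat t-\mu\big|\le CS^{-4}+2\mathcal E/S,\tag{4}
$$
$$
\big|\mathbb E\hat t^{\,2}-\sigma_{LS}^2-\Gamma-\mathcal E\big|\le CS^{-6}+\mathcal E/S^2,\tag{5}
$$
$$
\mathcal E\le CL^3e^{-cS^2}.\tag{6}
$$

*Moreover, $\sigma_{LS}^2\le CS^{-2}$, $|\mu|\le CS^{-2}$ and $|\Gamma|\le CS^{-4}$. For ordinary LS with a uniform background, $\sigma_{LS}^2\ge cS^{-2}$.*

(See Appendix B for the proof.)

### 3.2. The outlier term and the threshold

From here on, $w_i=1$ and $B_i=B$. Put

$$
k_i=g_i/h,\qquad q(\alpha)=h\sum_{i\in\mathbb Z}k_i(\alpha)^2,\qquad u_0=-\tfrac12\min_\alpha q(\alpha).
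$$

For nonnegative sequences $y$ and $\nu$, define

$$
M_y(\alpha)=\frac1F\sum_{i\in\mathbb Z}(y_i-B)k_i(\alpha)-\frac{q(\alpha)}2,\qquad
D(y\|\nu)=\sum_{i\in\mathbb Z}\Big(y_i\ln\frac{y_i}{\nu_i}-y_i+\nu_i\Big).
$$

Fitting the image $y$ by LS amounts to maximizing $M_y$, and $D$ is the relative entropy of two Poisson images. For $u\ge u_0$, let

$$
H(u)=\inf\{D(y\|\lambda):\ M_y(\alpha)\le u\text{ for every }\alpha\in\mathbb R\},
$$
$$
G(u)=\inf\{D(y\|B):\ M_y(\alpha)\ge u\text{ for some }\alpha\in\mathbb R\}.
$$

Thus $H(u)$ is the cost of hiding the source below the level $u$, and $G(u)$ is the cost of a false peak of height $u$ in the background. Neither depends on $L$ or $n$. With $\ell=\ln L$, set

$$
\Psi=\inf_{u\ge u_0}\big[H(u)+(G(u)-\ell)_+\big],\qquad
\ell_c=\inf_{u\ge u_0}\max\Big\{\frac{H(u)}2,\ \frac{H(u)+G(u)}3\Big\}.\tag{7}
$$

The *margin* is the smaller of two distances: from $x_c$ to the ends of $\Theta$, and from $\Theta$ to the nearest unobserved pixel.

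The estimator might also return a point near $x_c$ by default, without seeing the source. Let $\mathbb P_0$ be the law of a frame containing only background. We call $x_c$ *exceptional* if $\mathbb P_0(|\tau-x_c|\le L/S)>1/2$. Two events of probability above $1/2$ intersect, and $S$ varies with $x_c$ only by a bounded factor (Appendix A). Hence all exceptional positions lie in one interval, which occupies a fraction at most $C/S$ of the field.

**Theorem 2.** *Consider any sequence of configurations that satisfy (A1) and (A2) with the same $K$, and in which $S$ and the margin tend to infinity. Then $cS^2\le\ell_c\le S^2/2$, and the following hold.*

*(i) If $L\ge S^2$ and $x_c$ is not exceptional, then*
$$
\ln\mathcal E=2\ell-\Psi+o(S^2+\ell).\tag{8}
$$
*The upper bound in (8) also holds at exceptional positions.*

*(ii) If $\limsup\ell/\ell_c<1$, then*
$$
\mathbb E\hat t=\mu+O(S^{-4}),\qquad \mathbb E\hat t^{\,2}=\sigma_{LS}^2+\Gamma+O(S^{-6}).
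$$
*In particular, $\mathbb E\hat t^{\,2}/\sigma_{LS}^2\to1$.*

*(iii) If $\liminf\ell/\ell_c>1$ and $x_c$ is not exceptional, then $\mathbb E\hat t^{\,2}/\sigma_{LS}^2$ tends to infinity at least exponentially in $S^2$.*

(See Appendix C for the proof.)

### 3.3. Analysis and interpretation of Theorems 1 and 2

**Remark 1.** No restriction is placed on $\beta$, which may tend to zero or to infinity. The suggestion of L15 is therefore correct for every ratio of flux to background, provided that $S$ is large and the field is below the critical length. It is false above that length. It also fails as $F\to0$ with everything else fixed, because then $\sigma_{LS}^2\to\infty$ while the MSE is at most $L^2$.

**Remark 2.** The form of $\Psi$ is familiar from error exponents in coding (Gallager 1968). One difference is that $H$ carries a continuum of constraints. Removing photons from the source can move the peak of the fit as well as lower it, so a distant peak must be compared with all positions near the source.

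**Remark 3 (Extreme regimes).** The threshold has a closed form at both ends of the range of $\beta$, whatever the shape of the PSF.

**Proposition 1.** *In the setting of Theorem 2:*

*(a) if $\beta\to0$, then $\ell_c\sim S^2/2\sim F/2$;*

*(b) if $\beta\to\infty$ and $h\to0$, then $\ell_c\sim S^2/12$.*

The constant in (b) agrees with the classical exponent of orthogonal signals in Gaussian noise (see Merhav 2010). In (a), outliers have the same exponent as the event that the source yields no photon.

**Remark 4 (Gaussian PSF).** In the high-resolution case studied by L15, the correction reduces to two terms.

**Proposition 2.** *In the setting of Theorem 2(ii), let $\phi$ be the standard Gaussian density and let $h\to0$. Then, for any behavior of $\beta$,*

$$
\sigma_{LS}^2\sim\frac{8}{3\sqrt3\,F}+\frac{4\sqrt\pi\,b}{F^2},\qquad
\mathbb E\hat t^{\,2}-\sigma_{LS}^2\sim\frac32\,\sigma_{LS}^4-\frac{\sqrt2}{F^2}.\tag{9}
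$$

*If also $\beta\to\infty$, then*

$$
\frac{\mathbb E\hat t^{\,2}}{\sigma_{CR}^2}-1\sim\kappa\frac{F^2}{b^2}+6\sqrt\pi\,\frac b{F^2},\qquad
\kappa=\frac1\pi\Big(\frac1{4\sqrt2}-\frac4{27}\Big).\tag{10}
$$

(Both propositions are proved in Appendix D.)

The last expression in (9) eventually exceeds $0.9\,\sigma_{LS}^4$. So the nominal value underestimates the MSE, and its relative error has exact order $S^{-2}$.

Equation (10) qualifies the conclusion of L15 that LS approaches the CR bound as the source fades. The first term does decrease, but the second one grows. The right side is smallest at $F\approx5.8\,b^{3/4}$, where it is about $0.62/\sqrt b$.

## 4. Numerical illustration

L15 use a Gaussian PSF with a full width at half maximum of 1 arcsec. Their 0.2 arcsec pixels have a background of 626 e⁻, which gives $h\approx0.47$ and $b\approx1329$. The table compares two predictions for $\mathbb E\hat t^{\,2}/\sigma_{LS}^2-1$ at their four fluxes.

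For (1) we take $\delta=3.29\sqrt{\operatorname{Var}W}$, the normal approximation to their probability level $1-10^{-3}$. We use the high-resolution value $\operatorname{Var}W=16/(3\sqrt3F)+6\sqrt\pi\,b/F^2$.

| $F$ (e⁻) | $\delta$ | Range from (1) | Value from (9) |
|---|---|---|---|
| 1 080 | 0.40 | −49% to +180% | +1.4% |
| 3 224 | 0.16 | −25% to +41% | +0.20% |
| 20 004 | 0.045 | −8% to +10% | +0.012% |
| 60 160 | 0.024 | −5% to +5% | +0.003% |

These numbers evaluate asymptotic formulas and are not certified bounds. They are consistent with the close agreement that L15 observed, since their 1000 realizations measure an MSE only to about 4.5%.

## 5. Summary and final remarks

We have obtained the bias and the MSE of the global LS estimator to second order, with no boundedness condition on the counts. We have also found the exact exponent of the contribution of outliers. Together these results show that the nominal value of L15 is valid up to a critical field length, given by (7), and invalid beyond it.

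The model is that of L15: a linear array with known flux, background and PSF. We have not evaluated the constants in Theorem 1, and Theorem 2 does not decide the boundary case $\ell\sim\ell_c$.

## Appendix A. Auxiliary estimates

In all proofs we set $x_c=0$, $N=F+b$, $\xi_i=I_i-\lambda_i$ and $k_i=g_i/h$. A sequence $p$ has *size* $\delta$ if $\sup|p_i|\le\delta$ and $h\sum|p_i|\le\delta$.

By (A1), $|k_i^{(j)}(\alpha)|\le C(1+|x_i-\alpha|)^{-2}$ for $j\le6$. So $k^{(j)}(\alpha)$ has size $C$, and for $R\ge1$ its restriction to $|x_i-\alpha|>R$ has size $C/R$. Also,

$$
h\sum_{\mathbb Z}k_i(\alpha)=1,\qquad c\le q(\alpha)\le C,\qquad h\sum_{\mathbb Z}k_i(0)k_i(\alpha)\le\frac C{(1+|\alpha|)^2}.\tag{11}
$$

The lower bound on $q$ follows from Cauchy-Schwarz on a bounded window that carries half of the first sum. Since $\max\{Fg_i,B\}\le Fg_i+B\le ChN$, we obtain

$$
cF^2/N\le S^2\le CF^2/N,\qquad S^2\le F.\tag{12}
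$$

We use three standard facts about $D$. The first is the termwise inequality

$$
D(y\|\nu)\ge\sum_i\big[\theta_i(y_i-\nu_i)-\nu_i(e^{\theta_i}-1-\theta_i)\big],\tag{13}
$$

which becomes an equality on taking the supremum over $\theta$.

For the other two, let $Y$ be a finite vector of independent Poisson counts with means $\nu$, and let $A$ be an event determined by $Y$. Jensen's inequality gives $\mathbb P(A)e^{\theta\cdot\mathbb E[Y|A]}\le\mathbb Ee^{\theta\cdot Y}$. Hence, as in Csiszár (1984),

$$
\mathbb P(A)\le\exp\{-D(\mathbb E[Y|A]\,\|\,\nu)\}.\tag{14}
$$

If $\mathbb Q$ is the Poisson law with means $y$, the data-processing inequality gives

$$
-\ln\mathbb P(A)\le\frac{D(y\|\nu)+\ln2}{\mathbb Q(A)}.\tag{15}
$$

**Lemma 1.** *Let $0\le\nu_i\le ChN$ and $z>0$.*

*(a) If $p$ has size $\delta$ and $|F^{-1}\sum(y_i-\nu_i)p_i|\ge\delta z$, then $D(y\|\nu)\ge cS^2\min\{z,z^2\}$.*

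*(b) Let $Y_i$ be finitely many independent Poisson counts with means $\nu_i$. Let $p(\alpha)$ be $C^1$ on a unit interval, with $p(\alpha)$ and $p'(\alpha)$ of size $\delta$. Then $f(\alpha)=F^{-1}\sum(Y_i-\nu_i)p_i(\alpha)$ satisfies*
$$\mathbb P(\sup|f|\ge\delta z)\le2\exp(-cS^2\min\{z,z^2\}).$$

*Proof.* If $|\theta|\delta\le S^2$, then $|\theta p_i/F|\le1$, and (12) gives
$$\sum\nu_i\big(e^{\theta p_i/F}-1-\theta p_i/F\big)\le C\theta^2\delta^2/S^2 .$$
Take $|\theta|$ to be a small constant times $S^2\min\{z,1\}/\delta$. Part (a) then follows from (13). For (b), use $\sup|f|\le\int(|f|+|f'|)$. Jensen's inequality gives $\mathbb E\exp(|\theta|\sup|f|/2)\le2\exp(C\theta^2\delta^2/S^2)$, and Markov's inequality concludes. ∎

## Appendix B. Proof of Theorem 1

**Localization.** Let $X(\alpha)=F^{-1}\sum_{i=1}^nw_i\xi_ik_i(\alpha)$. Then
$$J(0)-J(\alpha)=2F^2h\,[X(\alpha)-X(0)]-F^2\sum w_i(g_i(\alpha)-g_i(0))^2 .$$
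By (A2), every $\alpha\in\Theta$ with $J(\alpha)\le J(0)$ satisfies

$$
X(\alpha)-X(0)\ge\min\{1,\alpha^2\}/(2K).\tag{16}
$$

Cover $[-r,r]$ by unit intervals and apply Lemma 1(b). This gives $\mathbb P(1<|\hat t|\le r)\le Cre^{-cS^2}$ for $r\ge1$. Taking $r=L$ proves (6).

Let $t$ minimize $J$ on $[-1,1]$, with $t=\hat t$ whenever $|\hat t|\le1$. Taking $r=S$, and using $\mathbb P(|\hat t|>S)\le\mathcal E/S^2$, we get

$$
|\mathbb E\hat t-\mathbb Et|\le CS^2e^{-cS^2}+2\mathcal E/S,\qquad
|\mathbb E\hat t^{\,2}-\mathbb Et^2-\mathcal E|\le CS^3e^{-cS^2}+\mathcal E/S^2.\tag{17}
$$

**Expansion of $t$.** Let $\zeta=\max_{1\le j\le5}\sup_{[-1,1]}|X^{(j)}|$. Lemma 1(b) gives $\mathbb E\zeta^r\le CS^{-r}$ for $1\le r\le10$, and (16) gives $|t|\le2K\zeta$.

Letting $\alpha\to0$ in (A2) shows that $1/K\le a/(F^2h)\le C$. Hence the variables
$$Z_j=a^{-1}\sum w_i\xi_i\lambda_i^{(j)}=(F^2h/a)\,X^{(j)}(0)$$
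are bounded by $K\zeta$.

If $2K\zeta<1$, then $t$ is an interior point and $J'(t)=0$, that is,
$$\sum w_i\xi_i\lambda_i'(t)=\sum w_i(\lambda_i(t)-\lambda_i)\lambda_i'(t).$$
Divide by $a$ and apply Taylor's theorem to both sides. With $|\gamma_2|,|\gamma_3|,|\gamma_4|\le C$, this gives
$$t=Z_1+Z_2t+\tfrac12Z_3t^2+\tfrac16Z_4t^3-\gamma_2t^2-\gamma_3t^3-\gamma_4t^4+O(\zeta^5).$$
Each substitution of this identity into itself gains a factor $\zeta$. Therefore

$$
|t-T_1-T_2-T_3-T_4|\le C\zeta^5,\tag{18}
$$

where $T_j$ is a homogeneous polynomial of degree $j$ in $Z_1,\dots,Z_4$ with coefficients bounded by $C$. The first three are
$$T_1=Z_1,\qquad T_2=Z_1Z_2-\gamma_2Z_1^2,\qquad T_3=(Z_2-2\gamma_2Z_1)T_2+\tfrac12Z_1^2Z_3-\gamma_3Z_1^3 .$$
If $2K\zeta\ge1$, each term on the left of (18) is at most $C\zeta^5$. So (18) holds for every frame.

**Moments.** The $Z_j$ are centered, and their joint cumulants of orders two and three are $v_{jl}$ and $v_{jlm}$. All cumulants of $I_i$ equal $\lambda_i$. Thus, by (12), a joint cumulant of order $r\in\{2,\dots,5\}$ is bounded in absolute value by $CN/F^r\le CS^{2-2r}$.

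It follows that third moments are $O(S^{-4})$ and fifth moments are $O(S^{-6})$. Fourth moments equal their Gaussian values up to $O(S^{-6})$. By (18),
$$\mathbb Et=\mathbb ET_2+O(S^{-4}),\qquad \mathbb Et^2=\mathbb E\big[T_1^2+2T_1T_2+T_2^2+2T_1T_3\big]+O(S^{-6}).$$
Here $\mathbb ET_2=\mu$, $\mathbb ET_1^2=v_{11}$ and $\mathbb E[T_1T_2]=v_{112}-\gamma_2v_{111}$. Also,
$$T_2^2+2T_1T_3=3Z_1^2Z_2^2+Z_1^3Z_3-8\gamma_2Z_1^3Z_2+(5\gamma_2^2-2\gamma_3)Z_1^4 .$$
The Gaussian expectation of this polynomial gives the remaining terms of (3). With (17), this proves (4) and (5). The upper bounds on $\sigma_{LS}^2$, $|\mu|$ and $|\Gamma|$ follow from the cumulant bounds.

**Lower bound on the nominal value.** For $w_i=1$ and $B_i=B$, we have $v_{11}\ge cF^{-2}h\sum(Fk_i+b)k_i'^2$ and $h\sum k_i'^2\ge1/K$. Since $k_i\ge0$ has a bounded second derivative, $k_i'^2\le Ck_i$. Hölder's inequality gives
$$h\sum k_i'^2\le\Big(h\sum k_i'^4\Big)^{1/3}\Big(h\sum|k_i'|\Big)^{2/3}.$$
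So $h\sum k_ik_i'^2\ge c$, and $v_{11}\ge cN/F^2\ge cS^{-2}$. ∎

## Appendix C. Proof of Theorem 2

The image $y=B$ is feasible for $H(u_0)$ and $G(u_0)$, and $D(y\|\nu)\le\sum(y_i-\nu_i)^2/\nu_i$. Hence

$$
H\le S^2,\qquad G(u_0)=0,\qquad 0\le\Psi\le S^2 .
$$

The function $H$ is nonincreasing and $G$ is nondecreasing. Since $M_\lambda\le M_\lambda(0)=q(0)/2$, we have $H(u)=0$ for $u\ge q(0)/2$.

When $L\ge S^2$,
$$(L/S)^2\,\mathbb P(|\hat t|>L/S)\le\mathcal E\le L^2\,\mathbb P(|\hat t|>S).$$
Part (i) therefore follows from the two estimates

$$
\ln\mathbb P(|\hat t|>S)\le-\Psi+o(S^2+\ell),\tag{19}
$$
$$
\ln\mathbb P(|\hat t|>L/S)\ge-\Psi-o(S^2+\ell),\tag{20}
$$

the second for non-exceptional $x_c$. By passing to subsequences, it suffices to treat three cases, with constants $K_1,\beta_0>0$:

- **Case I:** $\ell/S^2\to\infty$.
- **Case II:** $\ell\le K_1S^2$ and $\beta\to0$.
- **Case III:** $\ell\le K_1S^2$ and $\beta\ge\beta_0$.

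Below, $0<\varepsilon\le1$, and $c',C'$ may also depend on $K_1$ and $\beta_0$. We let $\alpha_*$ minimize the $h$-periodic function $q$.

### C.1. Regularity of the exponents

If $M_y(\alpha)\ge u$, then $F^{-1}\sum(y_i-B)k_i(\alpha)\ge u-u_0$. So Lemma 1(a) gives

$$
G(u)\ge cS^2\min\{u-u_0,(u-u_0)^2\}.\tag{21}
$$

Suppose that $M_y(\alpha)\ge u+\varepsilon$, and let $s=(u+q(\alpha)/2)/(u+\varepsilon+q(\alpha)/2)$. Then $B+s(y-B)$ is feasible for $G(u)$. By convexity of $D$,

$$
G(u)\le(1-c'\varepsilon)\,G(u+\varepsilon)\qquad\text{for }u_0\le u\le C'.\tag{22}
$$

In Case III we also have

$$
\sqrt{G(u+\varepsilon)}\le\sqrt{G(u)}+C'\varepsilon S\qquad\text{for }u\ge u_0 .\tag{23}
$$

To prove (23), first take $y=B+(u-u_0)Fg(\alpha_*)/q(\alpha_*)$. This shows that $G(u)\le C'(u-u_0)^2S^2$, which settles the case $u=u_0$.

Now let $u>u_0$ and let $y$ be feasible for $G(u)$. We may assume $y\ge B$, because replacing $y$ by $\max\{y,B\}$ raises $M_y$ and lowers $D$. With $s=1+\varepsilon/(u-u_0)$, the image $B+s(y-B)$ is feasible for $G(u+\varepsilon)$. Its cost is at most $s^2D(y\|B)$, since $[(1+x)\ln(1+x)-x]/x^2$ decreases on $x>0$. So $\sqrt{G(u+\varepsilon)}\le s\sqrt{G(u)}$, and the quadratic bound on $G$ gives (23).

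**Lemma 2.** *Let $\Psi_\varepsilon=\inf_{u\ge u_0}[H(u+\varepsilon)+(G(u)-\ell)_+]$. In Cases II and III,*
$$\lim_{\varepsilon\to0}\limsup\,(\Psi-\Psi_\varepsilon)/S^2=0 .$$
*In Case II, moreover, $\Psi\sim S^2\sim F$.*

*Proof.* We have $\Psi_\varepsilon\le\Psi\le S^2\le F$. In Case III, only levels with $G(u)\le\ell+2S^2$ matter in $\Psi_\varepsilon$. For these, (23) gives $G(u+\varepsilon)\le G(u)+C'\varepsilon S^2$. Hence $\Psi\le\Psi_\varepsilon+C'\varepsilon S^2$.

In Case II it suffices to show that $\lim_{\varepsilon\to0}\liminf\Psi_\varepsilon/F\ge1$.

First let $u\ge u_0+\varepsilon$. Apply (13) with $\theta_i=\theta k_i(\alpha)$ and $\theta=(K_1+2)/\varepsilon$. This gives $G(u)\ge(K_1+2)F-C_\theta b$, where $C_\theta$ depends only on $\theta$ and $K$. So eventually $G(u)-\ell\ge F$ for all such $u$.

For $u\le u_0+\varepsilon$, we have $H(u+\varepsilon)\ge H(u_0+2\varepsilon)$. Any $y$ feasible for the latter satisfies
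$$\sum_iy_ik_i(\alpha)\le(\beta+2\varepsilon)F\qquad\text{for all }\alpha\in\alpha_*+h\mathbb Z .$$
For each $i$, the values $hk_i(\alpha)$ sum to one over this lattice. If $r$ is large and $|x_i|\le r$, the lattice points in $[-2r,2r]$ contribute at least $1/2$. Summing over those points gives
$$\sum_{|x_i|\le r}y_i\le2(4r+K)(\beta+2\varepsilon)F .$$
On the other hand, $\sum_{|x_i|\le r}\lambda_i\ge(1-C/r)F$. Using (13) with $\theta_i=-r\,\mathbf 1\{|x_i|\le r\}$, we get
$$D(y\|\lambda)/F\ge(1-e^{-r})(1-C/r)-2r(4r+K)(\beta+2\varepsilon).$$
Let $\beta\to0$, then $\varepsilon\to0$, then $r\to\infty$. ∎

### C.2. Separating the source from the field

The estimator maximizes over $\Theta$ the function
$$M(\alpha)=\frac1F\sum_{i=1}^n(I_i-B)k_i(\alpha)-\frac h2\sum_{i=1}^nk_i(\alpha)^2 .$$
Write $I_i=I_i^s+I_i^b$, with independent Poisson counts from the source and the background. For a fixed integer $R$, eventually smaller than the margin, define

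$$
U(\alpha)=M_\lambda(\alpha)+\frac1F\sum_{|x_i|\le2R}\xi_ik_i(\alpha),\qquad U^*=\max_{|\alpha|\le R}U(\alpha),
$$
$$
V(\alpha)=\frac1F\sum_{|x_i-\alpha|\le R}(I_i^b-B)k_i(\alpha)-\frac{q(\alpha)}2 .
$$

**Lemma 3.** *In Cases II and III, fix $\varepsilon$ and then a sufficiently large $R$. Let $\mathcal T$ be any deterministic set of at most $4RL$ points in $\Theta\cap\{|\alpha|\ge R\}$. Eventually there is an event $\Omega$, with $\mathbb P(\Omega^c)\le e^{-3S^2}$, on which*
$$|M-U|\le\varepsilon\ \text{ on }[-R,R],\qquad |M-V|\le\varepsilon\ \text{ on }\mathcal T,\qquad |M'|\le\varepsilon R\ \text{ on }\Theta .$$

*Proof.* On $[-R,R]$, the difference $M-U$ is a deterministic term $O(1/R)$ plus a centered sum whose coefficients, and their derivatives, have size $C/R$. The derivative $M'$ is a bounded deterministic term plus $X'$. For $\alpha\in\mathcal T$,
$$M(\alpha)-V(\alpha)=\frac1F\sum_{i=1}^nI_i^sk_i(\alpha)+\frac1F\sum_{\substack{1\le i\le n\\|x_i-\alpha|>R}}(I_i^b-B)k_i(\alpha)+O(1/R).$$
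Lemma 1(b) controls all the centered sums.

The remaining source term is at most $C(R^{-2}N_1+N_2)/F$. Here $N_1$ is the total source count, and $N_2$ is the source count in $|x_i|>R/2$. Their means are at most $F$ and $CF/R$. The Poisson bound $\mathbb P(Y\ge x)\le(e\,\mathbb EY/x)^x$ shows that, for large $R$, this term exceeds $\varepsilon/3$ with probability at most $2(C/(\varepsilon R))^{c\varepsilon F}$.

Recall that $F\ge S^2$. Each required inequality therefore fails, on a given unit interval or at a given point of $\mathcal T$, with probability at most $Ce^{-\rho S^2}$, where $\rho=\rho(\varepsilon,R)\to\infty$ as $R\to\infty$. There are at most $CRe^{K_1S^2}$ such events, so it suffices to make $\rho>K_1+4$. ∎

By (11), we may also take $R$ so large that $M_\lambda(\alpha)\le u_0+\varepsilon$ for $|\alpha|\ge R$. Then

$$
\mathbb P(U^*\le u)\le e^{-H(u)}\ \ (u\ge u_0+\varepsilon),\qquad
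\mathbb P(V(\alpha)\ge u)\le e^{-G(u)}\ \ (u\ge u_0).\tag{24}
$$

For the first bound, let $y_i=\mathbb E[I_i\mid U^*\le u]$ for $|x_i|\le2R$, and $y_i=\lambda_i$ elsewhere. Then $M_y\le u$ on $[-R,R]$, and $M_\lambda\le u$ outside it. So $\min\{y,\lambda\}$ is feasible for $H(u)$, and it costs no more than $y$. Now apply (14). The second bound follows from (14) on extending the conditional mean of the background counts by $B$.

### C.3. The upper bound (19)

Case I is immediate, since $\Psi=o(\ell)$. In the other cases, let $\mathcal T$ be a $1/R$-net of $\Theta\cap\{|\alpha|\ge S\}$, and put $V^*=\max_{\mathcal T}V$. Once $S>3R$, the variables $U^*$ and $V^*$ involve disjoint pixels and are independent. On $\Omega\cap\{|\hat t|>S\}$,
$$U^*\le M(\hat t)+\varepsilon\le V^*+3\varepsilon .$$

Let $u_j=u_0+j\varepsilon$, and let $m\le C/\varepsilon$ be the first index with $u_m\ge q(0)/2$. Classify outcomes by the largest $j\le m$ with $V^*\ge u_j$, taking $j=0$ if there is none. For $j<m$, the inequality $U^*\le V^*+3\varepsilon$ forces $U^*\le u_j+4\varepsilon$. By (24), class $j$ contributes at most
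$$e^{-H(u_j+4\varepsilon)}\min\{1,\,4RL\,e^{-G(u_j)}\}\le4R\,e^{-\Psi_{4\varepsilon}} .$$
This bound includes $j=0$ and $j=m$, because $G(u_0)=H(u_m)=0$. Thus
$$\mathbb P(|\hat t|>S)\le4R(m+1)e^{-\Psi_{4\varepsilon}}+e^{-3S^2}.$$
Lemma 2 gives (19) on letting $\varepsilon\to0$.

### C.4. The lower bound (20)

For any event $A$, Cauchy-Schwarz gives
$$\mathbb P_0(A)^2\le\mathbb P(A)\,\mathbb E\Big(\frac{d\mathbb P_0}{d\mathbb P}\Big)^2=\mathbb P(A)\exp\sum_{i=1}^n\frac{(\lambda_i-B)^2}{\lambda_i}\le\mathbb P(A)\,e^{S^2}.$$
If $x_c$ is not exceptional, it follows that $\mathbb P(|\hat t|>L/S)\ge e^{-S^2}/4$. This proves (20) in Case I and, by Lemma 2, in Case II.

In Case III we hide the source and produce a distant false peak.

**Choice of level.** Take $u$ within $1$ of the infimum defining $\Psi$. If $G(u)<\ell$, raise $u$ until $G(u)=\ell$, which is possible by (21) and (23). Then
$$G(u)\ge\ell,\qquad H(u)+G(u)-\ell\le\Psi+1 .$$
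In particular $G(u)\le C'S^2$, so $u\le C'$ by (21). From (21)–(23),

$$
G(u+\varepsilon)\ge\ell+c'\varepsilon^3S^2,\qquad G(u+5\varepsilon)\le G(u)+C'\varepsilon S^2 .\tag{25}
$$

**Hiding the source.** Choose $y\le\lambda$ feasible for $H(u)$, with cost at most $H(u)+1$. Let $\mathbb Q$ give means $y_i$ to the counts with $|x_i|\le2R$. By Lemma 1(a), the $\mathbb Q$-mean of $U(\alpha)$ is within $C/R$ of $M_y(\alpha)$ for $|\alpha|\le R$.

For large $R$, Lemma 1(b) then shows that $A_1=\{U^*\le u+\varepsilon\}$ has $\mathbb Q$-probability tending to one. By (15),
$$\mathbb P(A_1)\ge e^{-H(u)-o(S^2)}.$$

**Excluding nearby peaks.** Let $\mathcal T_1$ be a $1/R$-net of $\Theta\cap\{R\le|\alpha|\le L/S\}$, and let $A_2=\{\max_{\mathcal T_1}V<u+\varepsilon\}$. By (24) and (25), $\mathbb P(A_2)\to1$.

Since $k_i\ge0$, both $A_1$ and $A_2$ are decreasing in the independent counts $I_i^s,I_i^b$. Decreasing events of independent variables are positively correlated (Harris 1960). So eventually $\mathbb P(A_1\cap A_2)\ge\mathbb P(A_1)/2$.

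**Producing a distant peak.** Choose $y\ge B$ and $\alpha^\circ$ with
$$M_y(\alpha^\circ)=u+5\varepsilon,\qquad D(y\|B)\le G(u+5\varepsilon)+1 .$$
Equality can be arranged by shrinking $y-B$. By periodicity we may take $\alpha^\circ\in\Theta$.

Give means $y_i$ to the background counts within distance $R$ of $\alpha^\circ$. By Lemma 1(a), the mean of $V(\alpha^\circ)$ is then within $C'/R$ of $u+5\varepsilon$. Its variance is at most
$$CF^{-2}\sum y_ik_i(\alpha^\circ)\le C'N/F^2\to0 .$$
For large $R$, Chebyshev's inequality and (15) give
$$p:=\mathbb P\big(V(\alpha^\circ)>u+4\varepsilon\big)\ge e^{-G(u+5\varepsilon)-o(S^2)}.$$

The set $\Theta\cap\{|\alpha|\ge L/4\}$ contains an interval of length $L/4$. Choose in it a set $\mathcal T_2$ of at least $cL/R$ points of $\alpha^\circ+h\mathbb Z$, more than $2R$ apart. The corresponding variables $V(\alpha)$ are independent copies of $V(\alpha^\circ)$. Eventually they are also independent of $A_1\cap A_2$.

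Since $G(u+5\varepsilon)\ge\ell$, the event $A_3=\{\max_{\mathcal T_2}V>u+4\varepsilon\}$ satisfies
$$\mathbb P(A_3)\ge\tfrac12\min\{1,|\mathcal T_2|\,p\}\ge e^{\ell-G(u+5\varepsilon)-o(S^2)}.$$

**Conclusion.** Apply Lemma 3 with $\mathcal T=\mathcal T_1\cup\mathcal T_2$. On $A_1\cap A_2\cap A_3\cap\Omega$, we have $M\le u+3\varepsilon$ throughout $\Theta\cap\{|\alpha|\le L/S\}$, while $M>u+3\varepsilon$ at some point of $\mathcal T_2$. Therefore
$$\mathbb P(|\hat t|>L/S)\ge e^{-\Psi-C'\varepsilon S^2-o(S^2)}-e^{-3S^2}.$$
Since $\Psi\le S^2$, letting $\varepsilon\to0$ proves (20). This completes part (i).

### C.5. The threshold

Taking $u=u_0$ in (7) gives $\ell_c\le S^2/2$. For $u\ge0$, (21) gives $G(u)\ge cS^2$. For $u\le0$, any $y$ feasible for $H(u)$ has $M_\lambda(0)-M_y(0)\ge q(0)/2$, so $H(u)\ge cS^2$ by Lemma 1(a). Hence $\ell_c\ge cS^2$.

Next,
$$2\ell-\Psi=\sup_{u\ge u_0}\min\{2\ell-H(u),\ 3\ell-H(u)-G(u)\}.$$
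As a function of $\ell$, this vanishes at $\ell_c$ and has slopes between $2$ and $3$. It is thus at most $2(\ell-\ell_c)$ for $\ell<\ell_c$, and at least $2(\ell-\ell_c)$ for $\ell>\ell_c$.

Under the hypothesis of (ii), $\mathcal E$ is exponentially small in $S^2$. This follows from the upper bound in (8) when $L\ge S^2$, and from (6) otherwise. Theorem 1 then gives (ii).

Under the hypothesis of (iii), (8) shows that $\mathcal E$ is exponentially large in $S^2$. Since $\mathbb E\hat t^{\,2}\ge\mathcal E$ and $\sigma_{LS}^2\le CS^{-2}$, part (iii) follows. ∎

## Appendix D. Proofs of Propositions 1 and 2

**Proposition 1.** Lemma 2 treats $\ell$ only as a number, so we may apply it at $\ell=\ell_c\le S^2/2$. There $\Psi=2\ell_c$, which proves (a).

For (b), put $\bar q=\int\phi^2$. Then $q(\alpha)=\bar q+O(h)$ uniformly, and $S^2\sim F^2\bar q/b$. For $y=B+sFg(0)$ with $0\le s\le1$, Cauchy-Schwarz gives
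$$M_y(\alpha)\le(s-\tfrac12)\bar q+O(h),\qquad M_y(0)=(s-\tfrac12)\bar q+O(h).$$
So $s=\frac12-Ch$ is feasible for $H(0)$, and $s=\frac12+Ch$ is feasible for $G(0)$. Since $y_i/B$ and $\lambda_i/B$ tend to one uniformly, both costs are $(1+o(1))S^2/8$. Hence $\ell_c\le(1+o(1))S^2/12$.

Conversely, use (13) with $\theta_i=-k_i(0)/(2\beta)$ for $H$, and with $\theta_i=k_i(\alpha)/(2\beta)$ for $G$. Uniformly in $u$,
$$H(u)\ge\frac{F^2}{2b}\Big(\frac{\bar q}2-u\Big)-\frac{S^2}8-o(S^2),\qquad
G(u)\ge\frac{F^2}{2b}\Big(\frac{\bar q}2+u\Big)-\frac{S^2}8-o(S^2).$$
Thus $H+G\ge(1-o(1))S^2/4$, which gives the matching lower bound. ∎

**Proposition 2.** The first three derivatives of $\phi(x-\alpha)$ in $\alpha$, at $\alpha=0$, are $P_j\phi$, with $P_1=x$, $P_2=x^2-1$ and $P_3=x^3-3x$. Put $q_1=\int\phi'^2=1/(4\sqrt\pi)$. Convergence of Riemann sums gives, for $r=2,3$,
$$v_{j_1\dots j_r}=(Fq_1)^{-r}\Big[\int(F\phi+b)\,\phi^r\,P_{j_1}\cdots P_{j_r}\,dx+o(N)\Big].$$
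The function $\phi^m$ is $m^{-1/2}(2\pi)^{(1-m)/2}$ times the centered normal density of variance $1/m$. This yields the stated $v_{11}$, together with $\gamma_2\to0$, $\gamma_3\to-1/4$ and $v_{12}=o(S^{-2})$.

The polynomial $P_2^2+P_1P_3=2x^4-5x^2+1$ has mean zero at variances $1/2$ and $1/3$. So $v_{22}+v_{13}=o(S^{-2})$.

The polynomial $P_1^2P_2=x^4-x^2$ has mean zero at variance $1/3$, and mean $-1/16$ at variance $1/4$. So $v_{112}=-1/(\sqrt2F^2)+o(S^{-4})$.

Substituting in (3),
$$\Gamma=\tfrac32\sigma_{LS}^4-\sqrt2/F^2+o(S^{-4}).$$
The main term is at least $(\frac32-\frac{27\sqrt2}{64}-o(1))\sigma_{LS}^4$, which is of order $S^{-4}$. Theorem 2(ii) now gives (9).

For (10), let $\pi_i$ be probability weights proportional to $k_i'(0)^2$, and write $k_i=k_i(0)$. Then
$$\frac{\sigma_{LS}^2}{\sigma_{CR}^2}=\sum_i\pi_i\lambda_i\sum_j\frac{\pi_j}{\lambda_j}
=1+\frac12\sum_{i,j}\pi_i\pi_j\frac{(k_i-k_j)^2}{(k_i+\beta)(k_j+\beta)} .$$
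As $\beta\to\infty$, the last term is asymptotic to $\operatorname{Var}_\pi(k)/\beta^2$, and
$$\operatorname{Var}_\pi(k)\to\frac{\int x^2\phi^4}{q_1}-\Big(\frac{\int x^2\phi^3}{q_1}\Big)^2=\kappa .$$
In the same limit, (9) gives $\mathbb E\hat t^{\,2}/\sigma_{LS}^2-1\sim6\sqrt\pi\,b/F^2$. Multiplying the two ratios proves (10). ∎
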